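# Limits of Scaled Extension for Extensive-Form Correlation, with Cycles and Side Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

In two-player games without chance moves, the von Stengel–Forges constraints on correlation plans can be rewritten as a chain of scaled extensions, which yields a regret minimizer in the style of CFR. We ask how far this method can reach once chance is present. We allow auxiliary variables, arbitrary real coefficients, cycles (any terminating Markov decision process with $S$ actions), and $t$ further linear side constraints. The decomposition must be fixed before the payoffs are known and must be read out through an affine map.

For every constant $\alpha$, we give games with $N$ leaves in which any such decomposition with nonnegative output needs $t+\log S=\Omega(N)$ to approximate the von Stengel–Forges polytope within a factor $\alpha$. That polytope is a linear program of size $O(N)$, so the bound is optimal. Our second result holds in every two-player perfect-recall game. If any set between the correlation plans and the von Stengel–Forges polytope has such a decomposition, then the correlation plans are exactly an affine image of an ordinary sequence-form polytope of size $(SN^{t+1})^{O(\log N)}$. Neither result uses a complexity assumption.

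## 1 Introduction

Farina, Ling, Fang and Sandholm (2019) introduced *scaled extension* to compute extensive-form correlated equilibria (EFCE) by regret minimization. Their starting point was the linear description of correlation plans due to von Stengel and Forges (2008). In two-player games without chance, they showed that its constraints can be put in a top-down order once redundant ones are dropped. Regret can then be minimized one simplex at a time, without projections. The same operation underlies the algorithms for triangle-free games (Farina and Sandholm, 2020) and the correlation DAG (Zhang et al., 2022). Constraints that do not fit a top-down order can be handled separately, for instance by Lagrange multipliers (Davis et al., 2019).

Can every small constraint system be treated this way? In games with chance, the von Stengel–Forges polytope $\mathcal V$ is a relaxation of the polytope $\Xi$ of correlation plans. It is still a polynomial-size linear program, so neither NP-hardness nor extension complexity rules out a small decomposition of it. One could at least hope to absorb nearly all of its constraints, or to approximate it.

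We show that both hopes fail, and we describe the games in which exact decomposition succeeds. An *$(S,t)$-decomposition* is an affine image of the flow polytope of a terminating Markov decision process (MDP) with $S$ actions, cut by $t$ arbitrary linear equations. Every chain of scaled extensions is one, with $t=0$.

- **Approximation (Theorem 1).** There are games with $N$ leaves and $q$ actions per information set in which a trivial chain approximates $\mathcal V$ within a factor $q$. Improving this to $q/(C\log^2q)$, with nonnegative output, requires $t+\log(SN)=\Omega(N/q^5)$. For fixed $q$, one must use an exponentially large process or keep a linear number of side constraints.
- **Exact decomposition (Theorem 2).** In every two-player perfect-recall game, an $(S,t)$-decomposition of any set between $\Xi$ and $\mathcal V$ implies a tree-shaped decomposition of $\Xi$ of size $(SN^{t+1})^{O(\log N)}$. The tree only fixes actions and splits the game into independent parts.

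The closest earlier results concern circuits. Linear optimization over a chain uses maxima, sums, and multiplication by nonnegative constants. Hertrich and Stargalla (2026) proved exponential lower bounds for such circuits, and for input-convex neural networks, that compute the optimal bipartite perfect matching or directed spanning tree value *exactly*. This already separates exact chains from linear programs. Jukna and Seiwert (2020) proved lower bounds for *approximating* tropical circuits, which have no scalar multiplication. Hertrich and Loho (2024) derived bounds for approximating networks from extension complexity, and these cannot apply to small linear programs. Our bound allows approximation, real scalars, cycles and side constraints together, and its exponent is linear in the size of the linear program.

The proof compares two random objectives, as in Razborov's (1985) method of approximations. It reroutes policies that do well on the first objective into policies that do too well on the second. The ingredients we borrow are the frequent-items summary of Misra and Gries (1982), in the mergeable form of Agarwal et al. (2013), a standard entropy estimate, and a standard volume argument for covering convex bodies.

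## 2 Preliminaries

Logarithms are natural. For a compact set $K$, write $\operatorname{val}_K(c)=\max_{x\in K}\langle c,x\rangle$.

### 2.1 Correlation Plans

Games have two players with perfect recall and may have chance moves. A *sequence* is either $\varnothing$ or a pair $(I,a)$ of an information set and one of its actions. The parent sequence of $I$ is $\sigma(I)$. Two information sets are *adjacent* if some root-to-leaf path meets both. A pair of sequences, one per player, is *relevant* if one is empty or their information sets are adjacent. By perfect recall, replacing a sequence in a relevant pair by its parent keeps the pair relevant. We write such pairs in either order.

We identify a pure profile $\pi$ with the set of sequences it plays. Let $\xi^\pi$ be the indicator of the relevant pairs contained in $\pi$, and let $\Xi$ be the convex hull of these vectors. The polytope $\mathcal V\supseteq\Xi$ consists of all $\xi\ge0$ with $\xi[\varnothing,\varnothing]=1$ and $D\xi=0$, where

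$$(D\xi)(I,\sigma)=\sum_a\xi[(I,a),\sigma]-\xi[\sigma(I),\sigma].$$

Here $I$ belongs to either player, and $\sigma$ ranges over the opponent's sequences relevant to those of $I$.

An objective $c\in\mathbb R^Z$ on the leaves is evaluated on $\xi$ by giving each leaf the entry of its sequence pair. Suppose both players have the same payoffs, and $c$ is payoff times chance probability. Then $\operatorname{val}_\Xi(c)$ is the payoff of an optimal EFCE, since a best pure profile is an equilibrium.

### 2.2 Chains of Scaled Extensions

For an affine function $h\ge0$ on $\mathcal X$, the scaled extension is $\mathcal X\triangleleft^h\mathcal Y=\{(x,y):x\in\mathcal X,\ y\in h(x)\mathcal Y\}$. A *chain* is a set

$$\{1\}\triangleleft^{h_1}\Delta^{s_1}\triangleleft^{h_2}\cdots\triangleleft^{h_p}\Delta^{s_p},$$

where $\Delta^s$ is the probability simplex on $s$ coordinates. Its *size* is $1+\sum_i s_i$. A *treeplex* is the sequence-form strategy polytope of one perfect-recall player. Every treeplex is a chain (Farina et al., 2019).

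## 3 Decompositions with Cycles and Side Constraints

An MDP has finitely many states and an initial distribution $b$. Each state $u$ has its own nonempty set of actions $A_u$. Action $a$ leads to state $v$ with probability $p(v\mid a)$, and stops the process with the remaining probability. The MDP is *terminating* if every stationary policy stops almost surely from every state. This includes acyclic MDPs and discounted MDPs with any discount factor below one. The *flow polytope* is

$$\mathcal X=\Big\{f\ge0:\ \sum_{a\in A_u}f_a=b_u+\sum_a p(u\mid a)f_a\ \text{ for all }u\Big\}.$$

We use standard facts about terminating MDPs (Kallenberg, 1983; Altman, 1999). Every policy, even a history-dependent one, stops in finite expected time, and its expected action counts lie in $\mathcal X$. Every point of $\mathcal X$ arises from a stationary randomized policy. Finally, a finite Markov chain that stops almost surely from every state has visit counts determined uniquely by its balance equations, and these depend continuously on the transition probabilities.

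**Definition 1.** An *$(S,t)$-decomposition* of a nonempty set $K$ is a representation
$$K=\{Lf:\ f\in\mathcal X,\ Af=0\},$$
where $\mathcal X$ is the flow polytope of a terminating MDP with at most $S$ actions, and $L$ and $A$ are affine maps, the latter into $\mathbb R^t$.

There is no bound on the coefficients or on the expected running time. A side inequality can be turned into an equation by adding a two-action state for its slack. The next two lemmas are proved in Appendix A.

**Lemma 1.** Every affine image of a chain of size $S$ has an $(S,0)$-decomposition.

Call an MDP *binary* if it has one start state $u_0$, and every state has either two deterministic actions or one action with at most two outcomes. Stopping counts as an outcome.

**Lemma 2.** Suppose $K\subseteq\mathbb R^E_+$ has an $(S,t)$-decomposition. Then it has one with $t$ side constraints and a binary MDP with at most $4(S+|E|)^2$ states, in which $Lf$ is the expected total reward. Here each visit to a state $u$ yields a reward vector $r_u\in\mathbb R^E_+$ with at most one nonzero entry.

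## 4 Games Whose Constraints Cannot Be Unrolled, Even Approximately

### 4.1 Example

Let $F$ be a $q$-regular bipartite multigraph with $\nu$ vertices on each side. Chance draws an edge $g=ii'$. Player 1 learns $i$ and Player 2 learns $i'$. Each then picks one of $q$ actions without seeing the other's choice. The leaves are the triples $(g,a,b)$, so there are $N=\nu q^3$ of them. The description of $\mathcal V$ has $O(N)$ nonzero coefficients.

A *label* is a triple $(g,i,a)$, where $i$ is an endpoint of $g$ and $a$ is an action. We view the leaf $(g,a,b)$ as an edge joining the labels $(g,i,a)$ and $(g,i',b)$. Consider two random objectives.

- The *planted* objective is $\mathbf 1_H$, where $H$ is the set of leaves reached by a uniformly random pure profile. The set $H$ is a matching on the labels, and $\operatorname{val}_\Xi(\mathbf 1_H)=\nu q$.
- The *decoy* objective $c_J$ is the indicator of the leaves with an endpoint in $J$. The set $J$ contains each label independently with probability $1/q$.

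The constraints of $\mathcal V$ show that the decoy is worth little. Let $d(i,a)$ count the labels $(g,i,a)$ in $J$. For $\xi\in\mathcal V$, the leaves at label $(g,i,a)$ have total mass $\xi[(i,a),\varnothing]$. Hence $\langle c_J,\xi\rangle\le\sum_i\max_a d(i,a)$. Each $d(i,a)$ is binomial with mean one, so $\mathbb E\max_a d(i,a)\le\log\sum_a\mathbb E e^{d(i,a)}\le\log q+2$. Therefore

$$\mathbb E\operatorname{val}_{\mathcal V}(c_J)\le2\nu(\log q+2).\tag{1}$$

Two small chains suggest themselves. In the first, Player 1 chooses freely and Player 2 plays uniformly. Its image lies in $\Xi$. It is within a factor $q$ of $\mathcal V$ on nonnegative objectives, since $\xi[(i,a),(i',b)]\le\xi[(i,a),\varnothing]$. It loses the full factor $q$ on the planted objective.

In the second, Player 2 may choose separately on each edge of $F$. This chain attains the planted value, but it also attains $\Omega(\nu q)$ on the decoy. We show that every small decomposition has essentially one of these two defects.

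### 4.2 Small Decompositions Confuse the Two Objectives

The main inequality holds for any simple graph with $n\ge2$ vertices, which we still call labels, and edge set $E$. Let $H$ be a random matching in this graph. Let $J$ contain each label independently with probability $\rho\in[1/n,1)$, and let $c_J$ indicate the edges that touch $J$.

**Proposition 1.** Let $K\subseteq[0,\mu]^E$ have an $(S,t)$-decomposition. Let $\theta$ and $k$ be integers with $t+32\log(Sn)\le\theta\le\min\{k,n\}$. Suppose that every set $B$ of at most $16\theta/\rho$ labels satisfies

$$\Pr[H\text{ has at least }k\text{ edges inside }B]\le e^{-\theta}.\tag{2}$$

Then, with $C_0=51200$,

$$\mathbb E\operatorname{val}_K(\mathbf 1_H)\le3k\mu+C_0\,\frac k\theta\,\log\frac{en}{\theta}\cdot\mathbb E\operatorname{val}_K(c_J).$$

The proof is in Appendix B. The idea is that a state of a small MDP carries little information about $J$, so most labels remain likely enough to belong to $J$. Shortly before a policy for $H$ collects reward on an edge, we mark one of its endpoints. A policy for $J$ places the same marks with the same overall frequencies, but only on labels in $J$. It therefore collects all the marked reward. Overall flows do not change, which lets us handle the side constraints.

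### 4.3 The Lower Bound

We choose $F$ so that small vertex sets are sparse. Appendix A contains the standard calculation.

**Lemma 3.** For all $q\ge2$ and $\nu\ge1$, one can choose $F$ so that every set of $s$ vertices, with $1\le s\le\nu/(31q^2)$, spans fewer than $2s$ edges.

**Theorem 1.** There is an absolute constant $C$ with the following property. Consider the game of Section 4.1, with $F$ as in Lemma 3. Let $K\subseteq\mathbb R^Z_+$ have an $(S,t)$-decomposition, and suppose that

$$\frac1\alpha\operatorname{val}_\Xi(c)\le\operatorname{val}_K(c)\le\operatorname{val}_{\mathcal V}(c)\qquad\text{for all }c\in\mathbb R^Z_+,$$

where $1\le\alpha\le q/(C\log^2q)$. Then

$$t+32\log(SN)>\frac{N}{2000\,q^5}-1.$$

*Proof.* Suppose the conclusion fails. We apply Proposition 1 to the $n=2\nu q^2\le N$ labels, with

$$\theta=\lfloor\nu/(2000q^2)\rfloor,\qquad k=128\theta,\qquad\rho=1/q.$$

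By assumption $\theta\ge t+32\log(Sn)$. In particular $\theta\ge1$, so $n/\theta\le8000q^4$. Testing on single leaves gives $K\subseteq[0,1]^Z$.

To check (2), let $|B|\le16\theta q$. Call a vertex $i$ of $F$ *hit* if $B$ contains a label $(g,i,a)$ whose action $a$ is the one the random profile plays at $i$. Vertices are hit independently, and the expected number hit is at most $|B|/q\le16\theta$.

If $k$ edges of $H$ lie inside $B$, all endpoints of the corresponding $k$ edges of $F$ are hit. Since $64\theta\le\nu/(31q^2)$, Lemma 3 shows that there are more than $64\theta$ such endpoints. This has probability at most $(e/4)^{64\theta}\le e^{-\theta}$.

Proposition 1 and (1) now give

$$\frac{\nu q}\alpha\le384\,\theta+128\,C_0\log(8000eq^4)\cdot2\nu(\log q+2)\le C'\nu\log^2q$$

for an absolute constant $C'$. Any $C>C'$ yields a contradiction. ∎

After rescaling $K$, the theorem also covers relaxations, meaning nonnegative sets with $\operatorname{val}_\Xi\le\operatorname{val}_K\le\alpha\operatorname{val}_{\mathcal V}$. For a constant $\alpha$ we can fix $q$, and the conclusion becomes $t+\log S=\Omega(N)$.

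This is optimal at both extremes. The polytope $\mathcal V$ has an $(O(N),O(N))$-decomposition, namely a cube cut by its constraints. Listing all pure profiles gives $t=0$ and $\log S=O(N)$. By Section 4.1, the approximation factor is optimal up to $O(\log^2q)$.

In particular, fix a sufficiently large $q$, and take a regret minimizer whose iterates lie in an affine image $K\subseteq\mathcal V$ of a chain of size $2^{o(N)}$. For large $N$ it has linear regret against $\Xi$ on some constant loss. Allowing slightly infeasible iterates does not remove the obstruction.

**Corollary 1.** Let $q$ be sufficiently large and $\varepsilon=q^{-3}$. The conclusion of Theorem 1 holds for every $K\subseteq\mathbb R^Z$ with an $(S,t)$-decomposition such that
$$\operatorname{val}_\Xi(c)-\varepsilon\le\operatorname{val}_K(c)\le\operatorname{val}_{\mathcal V}(c)+\varepsilon$$
whenever $c$ is the product of an arbitrary chance distribution and payoffs in $[-1,1]$.

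*Proof.* Objectives supported on one leaf show that $K'=K+\varepsilon\mathbf 1\subseteq[0,2]^Z$. The uniform chance distribution gives $\operatorname{val}_{K'}(\mathbf 1_H)\ge\nu q/2$ and $\operatorname{val}_{K'}(c_J)\le\operatorname{val}_{\mathcal V}(c_J)+2\nu$. If the conclusion failed, the preceding proof with $\mu=2$ would give $q=O(\log^2q)$. ∎

Proposition 1 also applies to strategy spaces of assignments.

**Corollary 2.** Let $\alpha\ge2$, and let $K\subseteq\mathbb R_+^{d\times d}$ have an $(S,t)$-decomposition. Suppose that for every $c\ge0$, $\operatorname{val}_K(c)$ is between $1/\alpha$ and $1$ times the maximum weight of a matching in $K_{d,d}$. Then $t+\log(2Sd)=\Omega\big(d/(\alpha\log\alpha)^2\big)$.

*Proof.* Put $\theta=\lceil t+32\log(2Sd)\rceil$. We may assume $\theta<d$. Let $H$ be a uniform perfect matching, $\rho=\sqrt{\theta/d}$ and $k=256\theta$. A set $B$ in (2) has $b_1$ rows and $b_2$ columns with $b_1b_2\le64\theta d$. The probability in (2) is at most $\binom{b_1}k(b_2/d)^k\le(e/4)^k\le e^{-\theta}$.

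Since $\operatorname{val}_K(c_J)\le|J|$, Proposition 1 gives $d/\alpha=O\big(\sqrt{\theta d}\,\log(2ed/\theta)\big)$. Thus $d/\theta=O((\alpha\log\alpha)^2)$. ∎

## 5 Exact Decompositions in Arbitrary Games

We now consider any two-player perfect-recall game with $N\ge2$ nodes.

A *partial profile* $P$ is a subset of a pure profile that contains the empty sequences and is closed under taking parents. An information set $I$ is *open* under $P$ if $P$ has no action at $I$ and some pure profile extending $P$ plays $\sigma(I)$. The *parts* of $P$ are the connected components of its open information sets under adjacency. Actions in different parts can be chosen independently, and no relevant pair involves two parts.

This suggests fixing a few actions, splitting into parts, and recursing, as in recursive conditioning (Darwiche, 2001). The next definition describes what that procedure needs.

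**Definition 2.** A family $\mathcal F$ of partial profiles is *halving* if the following holds. For every partial profile $P$, part $U$ of $P$, and pure profile $\pi\supseteq P$, some $Q\in\mathcal F$ satisfies $Q\subseteq\pi$ and leaves no part of $P\cup Q$ inside $U$ with more than $|U|/2$ information sets.

**Proposition 2.** If a set $K$ with $\Xi\subseteq K\subseteq\mathcal V$ has an $(S,t)$-decomposition, then the game has a halving family of size $(SN^{t+1})^{O(1)}$.

The proof is in Appendix C.

**Theorem 2.** If the game has a halving family $\mathcal F$, then $\Xi$ is an affine image of a treeplex of size $(|\mathcal F|N)^{O(\log N)}$. Consequently, if any $K$ with $\Xi\subseteq K\subseteq\mathcal V$ has an $(S,t)$-decomposition, then $\Xi$ is an affine image of a treeplex of size $(SN^{t+1})^{O(\log N)}$.

*Proof.* The decision points are pairs $(P,U)$, beginning with the parts of the profile that contains only the empty sequences. An action at $(P,U)$ selects a $Q\in\mathcal F$ that is compatible with $P$ and halves $U$. It forms $P'$ by adding to $P$ the sequences of $Q$ at information sets in $U$. The action is followed by one new decision point $(P',U')$ for each part $U'\subseteq U$ of $P'$. The depth is at most $1+\log_2N$, which gives the size bound.

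Because parts are independent, each pure strategy of this treeplex assembles a pure profile. By Definition 2, every pure profile can be assembled.

Let an action contribute the indicator of the relevant pairs contained in $P'$ but not in $P$. Let the root contribute the pair $(\varnothing,\varnothing)$. Two adjacent information sets stay in the same part as long as both are open. Each relevant pair of the assembled profile $\pi$ is therefore counted exactly once, and the contributions sum to $\xi^\pi$. Taking convex hulls finishes the proof. ∎

The following statements about a class of games are thus equivalent:

1. Its games have halving families of quasi-polynomial size.
2. Their polytopes $\Xi$ are affine images of treeplexes of quasi-polynomial size.
3. In each game, some set between $\Xi$ and $\mathcal V$ has a decomposition of quasi-polynomial size with polylogarithmically many side constraints.

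## 6 Conclusions

A single chance move can make the von Stengel–Forges constraints maximally hard to unroll. For any fixed approximation factor, there are games in which a nonnegative decomposition must be exponentially large or keep linearly many side constraints. When a small exact decomposition exists, fixing actions and splitting the game also succeeds, at quasi-polynomial cost.

These results concern representations that are independent of the payoffs and decoded affinely. They do not restrict algorithms that use projections or nonlinear rounding. Theorem 2 is an existence statement. We leave open whether a nearly smallest halving family can be found efficiently from the game alone.

## A Proofs of Lemmas 1–3

We use Farkas' lemma in the following form. An affine function that is nonnegative on a nonempty set $\{x\ge0:Bx=b\}$ agrees there with an affine function whose coefficients and constant term are nonnegative. Hertrich and Loho (2024, Proposition 3.2) remove negative weights from networks in a similar way.

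*Proof of Lemma 1.* Every prefix of a chain has the form above. So we may write each $h_i$ as $\sum_a w_{ia}x_a$, with $w_{ia}\ge0$ and $a$ ranging over earlier coordinates. The initial coordinate, which equals one, absorbs the constant.

Make each block a state and its coordinates the actions, with the initial coordinate as block $0$. Multiply block $i$ by $\delta^i$. The chain equations become flow equations with $p(i\mid a)=\delta^{i-j}w_{ia}$ for $a$ in block $j<i$. For small $\delta>0$, these probabilities sum to at most one. The resulting MDP is acyclic. ∎

*Proof of Lemma 2.* Apply Farkas' lemma to each coordinate of $L$ on $\{f\in\mathcal X:Af=0\}$. This makes $L$ a nonnegative constant vector plus a nonnegative reward vector for each action.

Replace each choice of action and each random transition by a binary tree. Emit each reward vector along a path of $|E|$ states, and emit the constant vector along an initial path. The new MDP is terminating, and its flow polytope projects onto the old one. It has at most $(S+1)(S+|E|+1)\le4(S+|E|)^2$ states. ∎

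*Proof of Lemma 3.* Take the union of $q$ independent uniform perfect matchings. For $s\le\nu/(31q^2)$, the probability that some $s$ vertices span at least $2s$ edges is at most

$$\binom{2\nu}s\binom{qs}{2s}\Big(\frac s\nu\Big)^{2s}\le\Big(\frac{e^3q^2s}{2\nu}\Big)^s\le3^{-s}.$$

These bounds sum to less than one. ∎

## B Proof of Proposition 1

Use the binary decomposition from Lemma 2. Put

$$\lambda_0=\log\frac{en}\theta,\qquad s=\Big\lfloor\frac\theta{8\lambda_0}\Big\rfloor,\qquad\Lambda=\frac{40k}s,\qquad R=\Big\lceil\frac s\rho\Big\rceil.$$

Since $1\le\lambda_0\le\log n\le\theta/32$, we have $s\ge\theta/(16\lambda_0)$. Hence $8\le\Lambda\le640k\lambda_0/\theta$.

A *configuration* is a triple $\tau=(u,j,T)$. It consists of a state $u$, a round $j\in\{0,\dots,R+1\}$, and a set $T$ of at most $s$ labels. There are at most $(en/s)^s\le e^{\theta/2}$ sets $T$, and $R+2\le2n^2$. So the number $M$ of configurations satisfies

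$$10nM\le320S^2n^7e^{\theta/2}\le e^\theta.\tag{3}$$

The following lemma does not involve the side constraints.

**Lemma 4 (Rerouting).** For each $H$, let $f^H\in\mathcal X$ satisfy $Lf^H\in[0,\mu]^E$. Let $\mathcal J$ be a family of label sets with $\Pr[J\in\mathcal J]\ge e^{-\theta}$. Then there are a distribution $a$ on $\mathcal J$ and points $f^J\in\mathcal X$ such that

$$\mathbb E_{J\sim a}f^J=\mathbb E_Hf^H,\qquad\mathbb E_H\langle\mathbf 1_H,Lf^H\rangle\le3k\mu+20\Lambda\,\mathbb E_{J\sim a}\langle c_J,Lf^J\rangle.$$

*Proof.*

**Step 1: Sparse summaries of future reward.** Fix $H$ and a stationary policy that realizes $f^H$, with transition probabilities $p_H(u,v)$. Let $x_u$ be the expected total reward vector from $u$, restricted to $H$. We seek vectors $0\le z_u\le x_u$ satisfying

$$y_u=r_u|_H+\sum_vp_H(u,v)z_v,\qquad z_u=(y_u-w_u\mathbf 1)_+,\tag{4}$$

where $w_u$ is the $(2k+1)$-st largest entry of $y_u$, or zero if $|E|\le2k$. These formulas define a continuous map from the box $\prod_u[0,x_u]$ to itself. Brouwer's theorem gives a solution. We suppress its dependence on $H$.

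Each $z_u$ has at most $2k$ nonzero entries. As the MDP is binary, each $y_u$ has at most $5k$. Thus

$$2kw_u\le\|y_u\|_1-\|z_u\|_1\le5kw_u.$$

Summing (4) along a run gives
$$\langle\mathbf 1_H,Lf^H\rangle=\|z_{u_0}\|_1+\mathbb E\sum_{\text{visits }u}\big(\|y_u\|_1-\|z_u\|_1\big).$$
Define $W_H=R\,\mathbb E\sum_{\text{visits }u}w_u$ and $W=\mathbb E_HW_H$. Since $\|z_{u_0}\|_1\le2k\mu$ and $|H|\le n$,

$$\mathbb E_H\langle\mathbf 1_H,Lf^H\rangle\le2k\mu+\frac{5kW}R,\qquad W_H\le W^*:=\frac{Rn\mu}{2k}.\tag{5}$$

If $W=0$, taking every $f^J$ equal to $\mathbb E_Hf^H$ proves the lemma. Assume $W>0$.

When $w_u>0$, let $E_u\subseteq H$ consist of $2k$ edges with largest entries in $y_u$. Otherwise let $E_u$ be empty. For $e\in E_u$ we have $y_u(e)=z_u(e)+w_u$.

**Step 2: The planted process.** This process has parameters $\beta(\tau,\ell)\in[0,1]$, one for each configuration and label. It draws $H$ and starts at $(u_0,0,\emptyset)$. An edge of $H$ is *marked* if one of its endpoints is in $T$. A visit to $u$ runs through the following rounds.

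- *Round $0$.* Each marked edge $e$ independently keeps its mark with probability $z_u(e)/y_u(e)$, where $0/0=0$. The labels of the other marks leave $T$.
- *Rounds $1,\dots,R$ (offer rounds).* At most one edge is selected, each $e\in E_u$ with probability $w_u/(R\Lambda y_u(e))$. If it is unmarked and $|T|<s$, a uniformly random endpoint $\ell$ is *offered*. The offer is accepted, and $\ell$ joins $T$, with probability $\min\{1,2\beta(\tau,\ell)/\rho\}$.
- *Round $R+1$.* The reward $r_u$ is emitted and the policy for $H$ acts.

The probability of an offer in any one round is at most $2k/(R\Lambda)\le\rho/2$. We need two properties of the marks, valid for every $\beta$.

*(M1) Condition on $H$ and the whole sequence of states. During an offer round at $u$, each edge is marked with probability at most $1/\Lambda$, and $\Pr[|T|=s]\le1/8$.*

Marks do not influence the sequence of states, so this conditioning leaves the marking rules unchanged. By induction, $e$ is marked after round $0$ with probability at most $z_u(e)/(\Lambda y_u(e))$. The offer rounds add at most $w_u/(\Lambda y_u(e))$ if $e\in E_u$, and nothing otherwise. This proves the first claim. Only edges in the support of $y_u$ can be marked, so $\mathbb E|T|\le5k/\Lambda=s/8$. Markov's inequality gives the second claim.

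*(M2) If $e$ receives a mark at $u$, the expected reward emitted on $e$ during the life of that mark is $y_u(e)$.*

These expectations are the unique solution $Y$ of
$$Y_u=r_u(e)+\sum_vp_H(u,v)\frac{z_v(e)}{y_v(e)}Y_v.$$
By (4), $Y_u=y_u(e)$ is a solution.

**Step 3: The decoy process.** The *outcome* of a round is the surviving subset of $T$, the offered label (or no offer), or the action taken, according to the kind of round. A *rule* $\kappa$ assigns a distribution over outcomes to every configuration. In an offer round, we require that it offers only labels outside $T$, with total probability at most $\rho/2$, and offers nothing if $|T|=s$. The rules form a compact convex set.

The decoy process draws $J$ from a distribution $a$ on $\mathcal J$ and starts at $(u_0,0,\emptyset)$. It follows $\kappa$ in rounds $0$ and $R+1$. In an offer round, it adds $\ell$ to $T$ with probability

$$\frac{\kappa(\tau,\ell)\,\mathbf 1[\ell\in J]}{\max\{\beta(\tau,\ell),\rho/2\}},$$

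and otherwise leaves $T$ unchanged. These probabilities sum to at most one, and $T\subseteq J$ always holds. For fixed $J$, this process is a policy of the MDP. Let $f^J\in\mathcal X$ be its flow.

We now choose the parameters so that the two processes agree on average. For the planted process, define:

- $\omega(\tau)$, the expected number of visits to $\tau$;
- $\omega(\tau,o)$, the expected number of those visits with outcome $o$;
- $W(\tau)$, the expected sum of $w_u$ over visits to $\tau$ if $\tau$ is an offer round, and zero otherwise.

Then $\sum_\tau W(\tau)=W$. For the decoy process, let $\tilde\omega(\tau,J)$ be $a(J)$ times the expected number of visits to $\tau$ given $J$. Put $\tilde\omega(\tau)=\sum_J\tilde\omega(\tau,J)$. Introduce further parameters $m(\tau)\in[0,\max_{H,u}w_u]$, and put $\varphi(J)=\sum_\tau\tilde\omega(\tau,J)m(\tau)$.

We claim that some choice of $(\kappa,m,\beta,a)$ satisfies all of the following.

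1. $\omega(\tau)\kappa(\tau,o)=\omega(\tau,o)$.
2. $\omega(\tau)m(\tau)=W(\tau)$.
3. $\tilde\omega(\tau)\beta(\tau,\ell)=\sum_{J\ni\ell}\tilde\omega(\tau,J)$.
4. $a$ is supported on the sets $J\in\mathcal J$ that minimize $\varphi(J)/\Pr[J]$.

Given a parameter vector, compute $\omega$, $W(\cdot)$, $\tilde\omega$ and $\varphi$. Map it to the set of all parameter vectors that satisfy conditions 1–4 with these computed quantities held fixed. This set is convex. It is nonempty, because one can take the indicated ratio wherever a visit count is positive, and any allowed value elsewhere. Both processes terminate for all parameters, so the computed quantities are continuous and the correspondence has a closed graph. Kakutani's theorem proves the claim.

Fix such parameters. Consider the Markov chain on configurations that follows $\kappa$ and accepts offers with probability $\min\{1,2\beta/\rho\}$. By condition 1, $\omega$ satisfies its balance equations. By condition 3, so does $\tilde\omega$, since $\beta/\max\{\beta,\rho/2\}=\min\{1,2\beta/\rho\}$. This Markov chain terminates, so $\tilde\omega=\omega$. Both processes choose actions with frequencies $\kappa$, and hence $\mathbb E_{J\sim a}f^J=\mathbb E_Hf^H$.

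Let $\Phi$ be the expected total reward emitted on edges that touch the current set $T$. It depends only on the visit counts, so it is the same in both processes. Since $T\subseteq J$ in the decoy process and rewards are nonnegative,

$$\Phi\le\mathbb E_{J\sim a}\langle c_J,Lf^J\rangle.\tag{6}$$

**Step 4: Few labels can be refused.** By condition 2, $\sum_J\varphi(J)=W>0$. If $a(J)=0$ for some $J\in\mathcal J$, then $\varphi(J)=0$, and condition 4 would force $\varphi\equiv0$. So $a$ has full support, and condition 4 gives

$$\varphi(J)=W\,\frac{\Pr[J]}{\Pr[\mathcal J]}\le e^\theta W\Pr[J].$$

Call $\tau$ *heavy* if $W(\tau)\ge e^{-\theta}W$. For heavy $\tau$,

$$\frac{\tilde\omega(\tau,J)}{\tilde\omega(\tau)}=\frac{\tilde\omega(\tau,J)m(\tau)}{W(\tau)}\le\frac{\varphi(J)}{W(\tau)}\le e^{2\theta}\Pr[J].$$

The left side is a distribution on $J$ with marginals $\beta(\tau,\ell)$. Its relative entropy with respect to the product distribution is at most $2\theta$. Relative entropy with respect to a product distribution is superadditive, so
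$$\sum_\ell\mathrm{KL}\big(\beta(\tau,\ell)\,\|\,\rho\big)\le2\theta.$$
For $\beta\le\rho$, we have $\mathrm{KL}(\beta\|\rho)\ge(\rho-\beta)^2/(2\rho)$. Therefore

$$B(\tau)=\{\ell:\beta(\tau,\ell)<\rho/2\}$$

has at most $16\theta/\rho$ elements when $\tau$ is heavy. Offers outside $B(\tau)$ are always accepted.

Call $H$ *exceptional* if it has at least $k$ edges inside $B(\tau)$ for some heavy $\tau$. The sets $B(\tau)$ are fixed, so by (2) this has probability at most $Me^{-\theta}$.

**Step 5: Counting the marked reward.** In an offer round of the planted process, call $e\in E_u$ *available* if it is unmarked, $|T|<s$, and $e$ has an endpoint outside $B(\tau)$. An available edge receives a mark with probability at least $w_u/(2R\Lambda y_u(e))$. An edge has at most one mark at a time, so (M2) gives

$$2R\Lambda\Phi\ge\mathbb E\sum_{\text{offer rounds}}w_u\cdot\#\{\text{available edges}\}.$$

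Give each offer round weight $w_u$, so that the expected total weight is $W$. If every edge of $E_u$ were available, the right side would be $2kW$. The weights depend only on $H$ and the states. By (M1), edges that are already marked remove at most $2kW/\Lambda\le kW/4$. Rounds with $|T|=s$ remove at most another $kW/4$.

At most $k$ edges of $E_u$ lie inside $B(\tau)$, unless $H$ is exceptional or $\tau$ is not heavy. By (5), each of these two cases has total weight at most $Me^{-\theta}W^*$, and each removes at most $k$ further edges per round. Altogether,

$$2R\Lambda\Phi\ge\frac{kW}2-2kMe^{-\theta}W^*\ge\frac{kW}2-\frac{R\mu}{10},$$

where the last step uses (3). Thus $5kW/R\le20\Lambda\Phi+\mu$. Combining this with (5) and (6) proves the lemma. ∎

*Proof of Proposition 1.* Let $b=2\,\mathbb E\operatorname{val}_K(c_J)$. If $b=0$, then $K=\{0\}$ and there is nothing to prove. Otherwise, by Markov's inequality, the family $\mathcal J_0=\{J:\operatorname{val}_K(c_J)\le b\}$ has probability at least $1/2$.

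We first find a single Lagrange multiplier that works for many of these objectives. Let $\mathcal X'$ be the smallest face of $\mathcal X$ containing $\{f\in\mathcal X:Af=0\}$. That set meets the relative interior of $\mathcal X'$, so $0$ is in the relative interior of $A\mathcal X'$. Hence

$$\mathcal Q=\{\lambda\in\operatorname{span}(A\mathcal X'):\ \langle\lambda,Af\rangle\le b\text{ for all }f\in\mathcal X'\}$$

is a convex body in a space of dimension at most $t$. For each $J\in\mathcal J_0$, linear programming duality gives a $\lambda_J$ in that space with

$$\langle c_J,Lf\rangle+\langle\lambda_J,Af\rangle\le b\qquad\text{for all }f\in\mathcal X'.$$

Rewards are nonnegative, so $\lambda_J\in\mathcal Q$.

Draw $\lambda$ uniformly from $2\mathcal Q$. It falls in $\lambda_J+\mathcal Q\subseteq2\mathcal Q$ with probability at least $2^{-t}$. So for some fixed $\lambda$, the family $\mathcal J=\{J\in\mathcal J_0:\lambda-\lambda_J\in\mathcal Q\}$ has probability at least $2^{-t-1}\ge e^{-\theta}$. For $J\in\mathcal J$,

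$$\langle c_J,Lf\rangle+\langle\lambda,Af\rangle\le2b\qquad\text{for all }f\in\mathcal X'.\tag{7}$$

For each $H$, choose $f^H\in\mathcal X$ with $Af^H=0$ attaining $\operatorname{val}_K(\mathbf 1_H)$. Apply Lemma 4 with the family $\mathcal J$. The average of the $f^J$ lies in the face $\mathcal X'$, so every $f^J$ with $a(J)>0$ does too. Also $\mathbb E_{J\sim a}Af^J=0$. Averaging (7) gives $\mathbb E_{J\sim a}\langle c_J,Lf^J\rangle\le2b$. Therefore

$$\mathbb E\operatorname{val}_K(\mathbf 1_H)\le3k\mu+80\Lambda\,\mathbb E\operatorname{val}_K(c_J),$$

and $80\Lambda\le C_0k\lambda_0/\theta$. ∎

## C Proof of Proposition 2

Use the binary decomposition from Lemma 2, with $E$ the set of relevant pairs. For each pure profile $\pi$, choose $f^\pi\in\mathcal X$ with $Af^\pi=0$ and $Lf^\pi=\xi^\pi$. Choose also a stationary policy that realizes it.

Say that $\pi$ *visits* $u$ if this policy reaches $u$ with positive probability. In that case, let $f^\pi_u$ be its expected action counts when started at $u$, and put $x^\pi_u=Lf^\pi_u$. Rewards are nonnegative, so $x^\pi_u$ is supported on pairs that $\pi$ plays.

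**Step 1: Each state determines few partial profiles.** Let $\bar f$ be the average of all the $f^\pi$. Fix $u$, and let $\mathcal D$ be the span of the differences $f^\pi_u-f^{\pi'}_u$ over profiles that visit $u$. Every $d\in\mathcal D$ satisfies the homogeneous flow equations and is supported within the support of $\bar f$. Thus $\bar f+\varepsilon d\in\mathcal X$ for small $\varepsilon$.

If $d$ is also in the kernel of the linear part of $A$, then $L(\bar f+\varepsilon d)\in K\subseteq\mathcal V$, so $DLd=0$. It follows that the vectors $Dx^\pi_u$, for fixed $u$, lie in an affine space of dimension at most $t$.

The zero set of a vector in that space is determined by at most $t$ of its vanishing coordinates, namely those needed to cut out the same affine subspace. There are $O(N^2)$ coordinates. So only $N^{O(t)}$ different supports occur.

Let $Q^\pi_u$ be the smallest partial profile that contains $\sigma(I)$ and $\sigma$ whenever $(Dx^\pi_u)(I,\sigma)\ne0$. Both sequences are then played by $\pi$, so $Q^\pi_u$ is well defined and contained in $\pi$. For fixed $u$, it takes $N^{O(t)}$ values.

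Let $\hat Q^\pi_u\subseteq\pi$ be the union of the following sets:

- $Q^\pi_u$;
- $Q^\pi_v$, for each of the at most two states $v$ to which the policy moves from $u$ with positive probability;
- the two sequences of the pair rewarded at $u$, if there is one, with all their ancestors.

These unions form a family $\mathcal F$ of size $(SN^{t+1})^{O(1)}$.

**Step 2: Future reward is constant on each part.** Let $P$ be a partial profile with $Q^\pi_u\subseteq P\subseteq\pi$, and let $U$ be one of its parts. We claim that $x=x^\pi_u$ is constant on the relevant pairs that $\pi$ plays and that involve an information set of $U$.

By the definition of $Q^\pi_u$, every played relevant pair $((I,a),\sigma)$ satisfies

$$x[(I,a),\sigma]=x[\sigma(I),\sigma]\quad\text{unless both }\sigma(I)\text{ and }\sigma\text{ are in }P.\tag{8}$$

For $I\in U$ with a played sequence $(I,a)$, put $\gamma(I)=x[(I,a),\varnothing]$. Since $(I,a)\notin P$, we may use (8) to shorten the opponent's sequence repeatedly. This gives $x[(I,a),\sigma]=\gamma(I)$ for every played relevant $\sigma$. So $\gamma$ agrees on adjacent information sets of different players, wherever it is defined.

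By (8) again, $\gamma(I)=\gamma(I^\circ)$, where $I^\circ$ is the earliest open information set of the same player on the way to $I$. For every $I\in U$, the parent sequence of $I^\circ$ is in $P$, so $\gamma(I^\circ)$ is defined. If $I_1$ and $I_2$ are adjacent, then $I_1^\circ$ and $I_2^\circ$ are either equal, or adjacent and owned by different players. Since $U$ is connected, the claim follows.

**Step 3: The family is halving.** Fix $P$, $U$ and $\pi$ as in Definition 2. Call a subset of $U$ *large* if it has more than $|U|/2$ elements. Suppose that for every state $u$ visited by $\pi$, the profile $P\cup\hat Q^\pi_u$ has a large part $U_u$.

Then $P\cup Q^\pi_u$ has a unique large part, and this part contains $U_u$. Let $g(u)$ be the constant value of $x^\pi_u$ on it, given by Step 2. For every successor $v$ of positive probability, the large part of $P\cup Q^\pi_v$ also contains $U_u$.

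Choose a played pair involving an information set of $U_u$. One exists, because an earliest open information set has its parent sequence played. This pair is not the one rewarded at $u$, since both sequences of that pair lie in $\hat Q^\pi_u$. Reading $x^\pi_u=r_u+\sum_vp_\pi(u,v)x^\pi_v$ at the chosen pair gives

$$g(u)=\sum_vp_\pi(u,v)g(v),$$

where $p_\pi$ denotes the transition probabilities of the policy. The policy terminates, so $g\equiv0$. But $x^\pi_{u_0}=\xi^\pi$, which gives $g(u_0)=1$. This contradiction shows that some $\hat Q^\pi_u\in\mathcal F$ halves $U$. ∎
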